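\documentclass[11pt,a4paper,oneside]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[left=2.5cm,right=2.5cm,top=3cm,bottom=3cm]{geometry}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\pen}{pen}
\newcommand{\hmin}{h_{\min}}
\newcommand{\Cd}{\mathcal C_d}
\newcommand{\sB}{\mathsf B}
\newcommand{\sV}{\mathsf V}
\newcommand{\cH}{\mathcal H}
\def\S{\mathbb{S}^{d-1}}
\def\P{\mathbb{P}}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\L{\mathbb{L}}

\title{The exact cost of a miscalibrated penalty in von Mises kernel density estimation for directional data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
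\maketitle

\begin{abstract}
We study how the SPCO bandwidth selector for densities on $\S$, $d\ge3$, depends on its penalty parameter $\lambda$. The known oracle inequality has leading constant $\lambda\vee\lambda^{-1}$. For the von Mises kernel and bounded densities, we compute the best possible constant for every $\lambda>0$. A single density shows that it cannot be lowered for any $\lambda$. For bounded nonnegative kernels with a finite second moment, the best constant has order $\lambda^{-1}\vee\lambda^{4/(d+3)}$. We also locate the minimal penalty. For the von Mises kernel and a bounded non-uniform density with two derivatives in $\L_2$, a sequence $\lambda_n\in[0,1]$ gives a consistent estimator if and only if $\lambda_n\gg n^{-1/2}\vee n^{-4/(d-1)}$.
\end{abstract}

\section{Introduction}

Kernel smoothing has been a standard tool for samples of directions since \cite{Hall} and \cite{Bai}. Its $\L_2$ risk was analysed in \cite{Klemela}, and practical bandwidths were proposed in \cite{Hall} and \cite{Garcia}. Pham Ngoc \cite{PN} obtained an oracle inequality for a fully data-driven bandwidth. The rule, called SPCO, is the spherical version of the Penalized Comparison to Overfitting of Lacour, Massart and Rivoirard \cite{Lacour}, whose numerical behaviour is examined in \cite{Varet}. It involves a real parameter $\lambda$ which multiplies the variance term. According to \cite{Lacour} and \cite{PN}, the rule overfits when $\lambda<0$, and it satisfies an oracle inequality with leading constant $(\lambda\vee\lambda^{-1})+\varepsilon$ when $\lambda>0$. Statements of this kind originate in the theory of minimal penalties \cite{BM}; see \cite{Lerasle} and \cite{LM} for other kernel selection rules. They leave two questions open. First, the value $\lambda=1$ is recommended because it minimizes an upper bound, and the true cost of another value is not determined. The classical expansion of the risk suggests a cost which is quadratic in $\lambda-1$, hence much smaller than the bound. Second, neither statement covers $\lambda=0$ or describes the transition between the two regimes. We know of no earlier answer to these questions for this kernel rule, on the sphere or on $\R^d$.

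We answer both for the von Mises kernel. We find the smallest leading constant $\Cd(\lambda)$ which is valid for all bounded densities. It lies strictly between $1$ and $\lambda\vee\lambda^{-1}$ whenever $\lambda\ne1$. It has a corner at $\lambda=1$, so that the classical expansion is too optimistic in the worst case. The upper bound rests on an extremal principle: the least favourable spectra consist of a single frequency. The lower bound comes from a lacunary series of spherical harmonics which serves all values of $\lambda$. For other nonnegative kernels with a finite second moment, we obtain the order of the best constant. Finally, for the von Mises kernel and a bounded non-uniform density with two derivatives in $\L_2$, we give the exact order of the loss along any sequence $\lambda_n\in[0,1]$. The value $\lambda=0$ overfits, and the transition takes place at $n^{-1/2}$ if $d\le9$ and at $n^{-4/(d-1)}$ if $d\ge9$.

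Section \ref{estimation} recalls the procedure and Section \ref{results} states the results. Section \ref{num} tabulates the optimal constant on $\mathbb S^2$. The proofs are in Section \ref{proofs}, and three auxiliary lemmas are in the Appendix.

\medskip
\textbf{Notations} We write $a\wedge b$ and $a\vee b$ for the minimum and the maximum, and we set
\[
p=(d-1)/2 .
\]
The surface measure on $\S$ is $\omega_d$, its mass is $\sigma_{d-1}$, and $\|\cdot\|$ is the norm of $\L_2(\omega_d)$. The projection on spherical harmonics of degree $\ell$ is $\Pi_\ell$. The Sobolev space $W^s$ consists of the functions with $\sum_\ell\ell^{2s}\|\Pi_\ell f\|^2<\infty$. A kernel $H(x,y)$ which depends only on $x^Ty$ is identified with its integral operator. Thus $HH'$ is a composition, and $\|H\|$ stands for $\|H(x,\cdot)\|$. Unless stated otherwise, the constants implicit in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $d$ and on the kernel $K$. We write $Z_n\asymp_{\P}z_n$ if $Z_n/z_n$ and $z_n/Z_n$ are both bounded in probability.

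\section{Estimation procedure}\label{estimation}

Let $X_1,\dots,X_n$ be independent, with a common bounded density $f$ on $\S$, $d\geq3$.

\subsection{Directional kernels}

\textbf{Assumption 1} The function $K:[0,\infty)\to[0,\infty)$ is bounded and measurable, and
\[
\int_0^2K(r)\,dr>0,\qquad \int_0^\infty r^{p}K(r)\,dr<\infty .
\]
The first condition ensures that the estimators below are defined for all $h\le1$. The second one means that the second moment is finite. The main example is the von Mises kernel $K(r)=e^{-r}$.

\subsection{Family of estimators}

For $0<h\le1$ let
\[
A_h(x,y)=c_0(h)K\Big(\frac{1-x^Ty}{h^2}\Big),\qquad \hat f_h=\frac1n\sum_{i=1}^nA_h(\cdot,X_i),\qquad f_h=\E\hat f_h=A_hf,
\]
where $c_0(h)$ makes $A_h(x,\cdot)$ a probability density. By the Funk--Hecke formula, $A_h$ multiplies the harmonics of degree $\ell$ by a number $\kappa_h(\ell)$. The bias and variance terms are
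\[
B(h)=\|f_h-f\|^2=\sum_{\ell\ge1}(1-\kappa_h(\ell))^2\|\Pi_\ell f\|^2,\qquad V(h)=\frac{\|A_h\|^2}{n}.
\]

\subsection{Bandwidth selection}

We use the grid of \cite{PN},
\[
\cH=\big\{1/m:\ m\in\mathbb N^*,\ m^{d-1}\le nR_0(K)/\|K\|_\infty\big\},\qquad R_0(K)=2^{p-1}\sigma_{d-2}\int_0^\infty r^{p-1}K(r)\,dr .
\]
Its smallest element satisfies $\hmin^{1-d}\asymp n$, and $|\cH|\lesssim\sqrt n$. The SPCO bandwidth is any measurable choice of
\[
\hat h\in\argmin_{h\in\cH}\big\{\|\hat f_h-\hat f_{\hmin}\|^2+\pen_\lambda(h)\big\},\qquad
\pen_\lambda(h)=\frac{\lambda\|A_h\|^2-\|A_h-A_{\hmin}\|^2}{n}.
\]

\section{Optimal constants and rates of convergence}\label{results}

\subsection{Oracle inequality}

\begin{definition}
For $\lambda>0$, let $C^*(K,\lambda)$ be the infimum of the numbers $C_0$ with the following property. There exist $C_1,C_2,C_3,n_0$ such that, for every bounded density $f$, every $n\ge n_0$ and every $x\ge1$, with probability at least $1-C_1|\cH|e^{-x}$,
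\begin{equation}\label{old}
\|\hat f_{\hat h}-f\|^2\le C_0\min_{h\in\cH}\|\hat f_h-f\|^2+C_2B(\hmin)+C_3\Big(\frac{\|f\|_\infty x^2}{n}+\frac{c_0(\hmin)x^3}{n^2}\Big).
\end{equation}
\end{definition}

Theorem 1 of \cite{PN} gives the bound $C^*(K,\lambda)\le\lambda\vee\lambda^{-1}$. To describe the exact value, put
\[
b(s)=(1-e^{-s})^2,\qquad \gamma(s)=\frac{s^{p+1}b'(s)}{p},\qquad \Phi(c)=\inf_{s>0}\{b(s)+cs^{-p}\}.
\]
The function $s^p(1-b(s))$ reaches its maximum $\gamma_*$ at a unique point $s_*$ (Lemma \ref{tone}). We set $\theta_d=1-b(s_*)$ and
\begin{equation}\label{const}
\rho_\lambda(s)=\frac{b(s)+\lambda^{-1}\gamma(s)s^{-p}}{\Phi(\gamma(s)/\lambda)},\qquad
\Cd(\lambda)=\frac1{\Phi(\gamma_*/\lambda)}\ \vee\sup_{0<s\le s_*}\rho_\lambda(s).
\end{equation}
Up to scaling, $b(s)+cs^{-p}$ is the risk curve of a density carrying one high frequency, and SPCO minimizes $b(s)+\lambda cs^{-p}$ instead. The number $\Cd(\lambda)$ is the supremum over $c>0$ of the resulting ratio of risks. Our first theorem says that no other density does worse.

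\begin{theorem}\label{upper}
Let $K(r)=e^{-r}$, $\lambda>0$ and $\varepsilon>0$. There exist $C$ and $n_0$, depending only on $d,\lambda,\varepsilon$, such that for every bounded density $f$, every $n\ge n_0$ and every $x\ge1$, with probability at least $1-16|\cH|e^{-x}$,
\[
\|\hat f_{\hat h}-f\|^2\le(\Cd(\lambda)+\varepsilon)\min_{h\in\cH}\|\hat f_h-f\|^2+C\Big(B(\hmin)+\frac{\|f\|_\infty x^2}{n}\Big).
\]
\end{theorem}

The matching lower bound holds at a fixed density.

\begin{theorem}\label{lower}
Let $K(r)=e^{-r}$. There is a continuous positive density $f$, which belongs to $W^s$ for all $s<2$, with the following property. For every $\lambda>0$ and every $C_0<\Cd(\lambda)$, there is a sequence of sample sizes $n\to\infty$ along which, for every fixed $L>0$,
\[
\P\Big(\|\hat f_{\hat h}-f\|^2>C_0\min_{h\in\cH}\|\hat f_h-f\|^2+L\,B(\hmin)+\frac{(\log n)^L}{n}\Big)\longrightarrow1 .
\]
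Consequently $C^*(K,\lambda)=\Cd(\lambda)$ for all $\lambda>0$.
\end{theorem}

The next proposition describes the constant and gives a simpler formula on the ordinary sphere.

\begin{proposition}\label{shape}
\begin{enumerate}
\item[(a)] For every $d\ge3$,
\begin{align*}
1+\theta_d\Big(\frac1\lambda-1\Big)&\le\Cd(\lambda)\le1+\frac4{d+3}\Big(\frac1\lambda-1\Big)&&\text{if }\lambda\le1,\\
\frac{d-1+4/\lambda}{d+3}\,\lambda^{4/(d+3)}&\le\Cd(\lambda)\le\lambda^{4/(d+3)}&&\text{if }\lambda\ge1 .
\end{align*}
\item[(b)] As $\lambda\to1$, $\Cd(\lambda)=1+\theta_d|\lambda-1|+O((\lambda-1)^2)$.
\item[(c)] For $d=3$, where $\theta_3\approx0.5067$ and $\gamma_*\approx0.6140$,
\[
\mathcal C_3(\lambda)=\begin{cases}1+\theta_3(\lambda^{-1}-1)&\text{if }\lambda\le1,\\[1mm]
\Big(\min\limits_{s>0}\big\{(1-e^{-s})^2+\gamma_*/(\lambda s)\big\}\Big)^{-1}&\text{if }\lambda\ge1 .\end{cases}
\]
\end{enumerate}
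\end{proposition}

\begin{remark}
For the von Mises kernel, $\lambda=1$ is therefore the only positive value whose best constant is one. This turns the recommendation of \cite{PN} into a necessary condition. On the other hand, $\Cd(\lambda)\to1$ when $d\to\infty$ with $\lambda$ fixed. The corner in (b) is caused by risk curves with two competing minima, a feature of oscillating densities known from \cite{MW}.
\end{remark}

The bound $\lambda\vee\lambda^{-1}$ treats small and large penalties symmetrically. The best constant does not, for any kernel in our class.

\begin{theorem}\label{general}
Under Assumption 1, $C^*(K,\lambda)\asymp\lambda^{-1}\vee\lambda^{4/(d+3)}$, uniformly in $\lambda>0$.
\end{theorem}

It is known that $k$-fold cross-validation behaves like an inflated penalty \cite{Arlot,AL}. Our results give its exact cost. Let $n$ be a multiple of $k$, and split the sample into $k$ blocks of equal size. Let $P_v$ be the empirical measure of block $v$, and let $\hat f_h^{(v)}$ be the estimator built on the other blocks. Let $\hat h_{CV}$ minimize $\sum_v\{\|\hat f^{(v)}_h\|^2-2P_v\hat f_h^{(v)}\}$ over $\cH$.

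\begin{corollary}\label{cv}
Let $K(r)=e^{-r}$ and fix $k\ge2$. The inequalities of Theorems \ref{upper} and \ref{lower} hold for $\hat h_{CV}$, with $\lambda=k/(k-1)$ and with $16$ replaced by a constant depending on $k$.
\end{corollary}

\subsection{Minimal penalty and rates of convergence}

We now let $\lambda$ depend on $n$, and we use the convention $1/0=\infty$.

\begin{theorem}\label{small}
Let $K(r)=e^{-r}$, and let $f\in W^2$ be a bounded density which is not uniform. For every sequence $\lambda=\lambda_n\in[0,1]$,
\[
\|\hat f_{\hat h}-f\|^2\ \asymp_{\P}\ 1\wedge\Big(\frac1{n\lambda_n^2}+\lambda_n^{-\frac{d-1}{d+3}}\,n^{-\frac4{d+3}}\Big).
\]
In particular, $\|\hat f_{\hat h}-f\|\to0$ in probability if and only if $\lambda_n/(n^{-1/2}\vee n^{-4/(d-1)})\to\infty$.
\end{theorem}

The second term is what a deterministic balance of bias and penalty predicts. The first one is due to spurious minima of the criterion, of the kind studied for cross-validation in \cite{HM}. On $\mathbb S^2$ it takes over below $\lambda_n=n^{-1/5}$, and the loss then grows like $\lambda_n^{-2}$ until $\lambda_n=n^{-1/2}$.

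\section{Numerical results}\label{num}

Table \ref{tab} evaluates Proposition \ref{shape}(c); no simulation is involved. Its last row is the ratio $(\lambda^{2/3}+2\lambda^{-1/3})/3$ predicted by the classical expansion of the risk. By Corollary \ref{cv}, the columns $\lambda=1.25$ and $\lambda=2$ also describe $5$-fold and $2$-fold cross-validation. For instance, $5$-fold cross-validation can lose $12\%$ against the oracle, whereas the expansion predicts less than $1\%$.

\begin{table}[!h]
\centering
\begin{tabular}{|l|c|c|c|c|c|c|c|}
\hline
$\lambda$ & 0.1 & 0.5 & 1 & 1.25 & 2 & 10 & 100\\ \hline
Bound of \cite{PN} & 10 & 2 & 1 & 1.25 & 2 & 10 & 100\\ \hline
Best constant $\mathcal C_3(\lambda)$ & 5.56 & 1.51 & 1 & 1.12 & 1.46 & 3.82 & 16.6\\ \hline
Classical expansion & 1.51 & 1.05 & 1 & 1.01 & 1.06 & 1.86 & 7.3\\ \hline
\end{tabular}
\caption{Leading constants on $\mathbb S^2$ for the von Mises kernel}\label{tab}
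\end{table}

\section{Proofs}\label{proofs}

Theorem \ref{upper} requires two preparatory steps. The first one shows that $\hat h$ almost minimizes $B+\lambda V$. It follows the method of \cite{Lacour} and \cite{PN}, and we give it in a form which also serves for Theorem \ref{small}.

Write $N_h=h^{1-d}$ and $B_0(h)=\|f_h-f_{\hmin}\|^2$. For a symmetric kernel $H$ let
\[
\bar H(x,y)=H(x,y)-Hf(x)-Hf(y)+\langle Hf,f\rangle,\qquad U[H]=\frac1{n^2}\sum_{i\ne j}\bar H(X_i,X_j).
\]
Set $H_h=A_hA_h-2A_hA_{\hmin}$ and $U(h)=U[H_h]$. The bandwidth $\hat h$ minimizes
\[
\Gamma(h)=\|\hat f_h-\hat f_{\hmin}\|^2+\pen_\lambda(h)-U[A_{\hmin}A_{\hmin}].
\]
We shall often use that $\|f\|_\infty\ge1/\sigma_{d-1}$.

\begin{proposition}\label{conc}
Suppose that Assumption 1 holds, and let $\delta\in(0,1)$ and $x\ge1$. With probability at least $1-16|\cH|e^{-x}$, for all $h\in\cH$ and all $\lambda$,
\begin{align}
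\big|\,\|\hat f_h-f\|^2-B(h)-V(h)\big|&\le\delta(B(h)+V(h))+C\|f\|_\infty x^2/n,\label{c1}\\
|\Gamma(h)-B_0(h)-\lambda V(h)-U(h)|&\le\delta B_0(h)+C\|f\|_\infty x^2/n,\label{c2}\\
|U(h)|&\le\delta V(h)+C\|f\|_\infty x^2/n,\label{c3}
\end{align}
where $C$ depends only on $K,d,\delta$.
\end{proposition}

\textbf{Proof of Proposition \ref{conc}.}
Let $\xi_h=\hat f_h-f_h$. Then $\langle\xi_h,\xi_{h'}\rangle=n^{-2}\sum_{i,j}\overline{A_hA_{h'}}(X_i,X_j)$. Since $0\le A_hA_{h'}f\le\|f\|_\infty$, separating the diagonal gives
\[
\langle\xi_h,\xi_{h'}\rangle=\langle A_h,A_{h'}\rangle/n+U[A_hA_{h'}]+O(\|f\|_\infty/n).
\]
Hence, up to terms $O(\|f\|_\infty/n)$ with absolute constants,
\begin{align*}
\|\hat f_h-f\|^2&=B(h)+V(h)+2\langle f_h-f,\xi_h\rangle+U[A_hA_h],\\
\Gamma(h)&=B_0(h)+\lambda V(h)+2\langle f_h-f_{\hmin},\xi_h-\xi_{\hmin}\rangle+U(h).
\end{align*}
The variable $\langle g,\xi_h\rangle$ is the centered empirical mean of $A_hg$, and $A_h$ is a contraction of $\L_2$ and of $\L_\infty$. By Bernstein's inequality, each of the two linear terms is bounded in absolute value by $\delta\|g\|^2+C\|f\|_\infty x/n$, except with probability $2e^{-x}$. Here $g=f_h-f$ or $g=f_h-f_{\hmin}$.

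For the other terms we use Theorem 3.4 of \cite{Houdre}, see also \cite{GLZ}. For a bounded symmetric degenerate kernel $G$, with probability at least $1-6e^{-x}$, $|\sum_{i\neq j}G(X_i,X_j)|$ is at most an absolute constant times
\[
n\sqrt{x\,\E G^2}+n\|G\|_{\rm op}\,x+\sqrt{n\sup_y\E G^2(y,X_1)}\;x^{3/2}+\|G\|_\infty x^2,
\]
where $\|G\|_{\rm op}$ is the operator norm on $\L_2(f\omega_d)$. Let $H$ be one of $A_h$, $A_hA_h$, $H_h$. By Lemma \ref{mult}, $\|H\|_\infty\lesssim N_h$ and $\int|H(y,z)|\omega_d(dz)\le3$. Using Schur's test for the last bound, we get
\begin{equation}\label{norms}
\|\bar H\|_\infty\lesssim N_h,\qquad \sup_y\E|\bar H(y,X_1)|\lesssim\|f\|_\infty,\qquad\|\bar H\|_{\rm op}\lesssim\|f\|_\infty .
\end{equation}
In particular $\sup_y\E\bar H^2(y,X_1)\lesssim\|f\|_\infty N_h$. As $N_h\lesssim n$, it follows that
\[
|U[H]|\lesssim\frac{\sqrt{\|f\|_\infty N_hx}}{n}+\frac{\|f\|_\infty x^2}{n}.
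\]
Since $V(h)\asymp N_h/n$, this yields $|U[H]|\le\delta V(h)+C\|f\|_\infty x^2/n$. A union bound concludes. \hfill$\square$

\medskip
Put $\Delta=B(\hmin)+\|f\|_\infty x^2/n$. We have $|B_0(h)-B(h)|\le\delta B(h)+2\delta^{-1}B(\hmin)$. Applying Proposition \ref{conc} with a smaller $\delta$, we obtain the following for any fixed $\lambda>0$ and $\delta\in(0,1)$. With probability at least $1-16|\cH|e^{-x}$, inequality \eqref{c1} holds and
\begin{equation}\label{near}
(B+\lambda V)(\hat h)\le(1+\delta)\min_{\cH}(B+\lambda V)+C\Delta ,
\end{equation}
with constants $C$ which may now depend on $\lambda$ as well.

\bigskip
The second step is a deterministic extremal problem. For $r>0$ define
\[
\beta_r(u)=\frac{b(ru)}{b(u)},\qquad q(u)=\frac{ub'(u)}{2b(u)}=\frac u{e^u-1}.
\]
These functions extend continuously to $[0,\infty]$, with $\beta_r(0)=r^2$ and $\beta_r(\infty)=1$. The function $q$ is a decreasing bijection from $[0,\infty]$ onto $[0,1]$. Since $u\,\partial_u\log\beta_r(u)=2q(ru)-2q(u)$, the function $\beta_r$ is strictly increasing for $r<1$ and strictly decreasing for $r>1$. The limit $\beta_\infty=1/b$ is strictly decreasing as well.

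Let $\mathcal B$ be the set of functions
\[
\sB(t)=\int_{[0,\infty]}\beta_t(u)\,m(du),\qquad t>0,
\]
where $m$ is a finite positive measure. These functions are nondecreasing and differentiable, and $\sB(t)/t^2$ is nonincreasing. The identity $\beta_{rt}(u)=\beta_r(tu)\beta_t(u)$ shows that $\mathcal B$ is stable under dilations of $t$. Values at $t=\infty$ are understood as limits. The key fact is that $\sB$ lies above every single-frequency curve which is tangent to it.

\begin{lemma}\label{osc}
Let $\sB\in\mathcal B\setminus\{0\}$ and $t\in(0,\infty)$. Define $\bar u\in[0,\infty]$ by $2q(\bar u)=t\sB'(t)/\sB(t)$. Then
\[
\sB(rt)\ge\sB(t)\beta_r(\bar u)\qquad\text{for all }r\in(0,\infty].
\]
\end{lemma}

\textbf{Proof of Lemma \ref{osc}.}
We may assume $r\neq1$, and also $r<\infty$ by passing to the limit. We first show that $\sqrt{\beta_r}$ is a convex function of $q$. Fix $u_0\in(0,\infty)$ and let $\alpha+\alpha'q$ be the tangent at $q(u_0)$. The function
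\[
F(u)=(1-e^{-u})\big(\sqrt{\beta_r(u)}-\alpha-\alpha'q(u)\big)=1-e^{-ru}-\alpha(1-e^{-u})-\alpha'ue^{-u}
\]
satisfies $F(0)=F(u_0)=F'(u_0)=0$. By Rolle's theorem, $F'$ also vanishes at some $u_1\in(0,u_0)$. Now $e^uF'(u)=re^{(1-r)u}-\alpha-\alpha'(1-u)$ is strictly convex. Hence $F$ increases on $[0,u_1]$, decreases on $[u_1,u_0]$ and increases afterwards. So $F\ge0$, which proves the claim.

The square of a nonnegative convex function is convex, so $\beta_r$ is also a convex function of $q$. Consider the probability measure $\pi(du)=\beta_t(u)m(du)/\sB(t)$. We have
\[
\frac{\sB(rt)}{\sB(t)}=\int\beta_r(tu)\,\pi(du),\qquad\frac{t\sB'(t)}{\sB(t)}=\int2q(tu)\,\pi(du),
\]
and Jensen's inequality gives the result. \hfill$\square$

\begin{proposition}\label{extremal}
Let $\lambda>0$ and $\varepsilon>0$. There exist $\eta>0$ and $C$, depending only on $d,\lambda,\varepsilon$, with the following property. Let $\sB\in\mathcal B$, let $\sV(t)$ be a positive multiple of $t^{-p}$, and let $z\ge0$ and $\hat t\in(0,\infty]$. If
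\[
(\sB+\lambda\sV)(\hat t)\le(1+\eta)\inf(\sB+\lambda\sV)+z,
\]
then $(\sB+\sV)(\hat t)\le(\Cd(\lambda)+\varepsilon)\inf(\sB+\sV)+Cz$.
\end{proposition}

\textbf{Proof of Proposition \ref{extremal}.}
If $z\ge\eta\inf(\sB+\lambda\sV)$, then $(\sB+\sV)(\hat t)\le(1\vee\lambda^{-1})(2+\eta^{-1})z$. Otherwise $z$ is absorbed by doubling $\eta$. We may therefore assume $z=0$ and $\sB\ne0$. After multiplying both functions by a constant and dilating $t$, we may also assume
\begin{equation}\label{normal}
\inf(\sB+\lambda\sV)=1,\qquad\lambda\sV(t)=\gamma_*t^{-p}.
\end{equation}
By Lemma \ref{tone}, $b(t)\ge1-\gamma_*t^{-p}$ with equality at $s_*$. Moreover $\gamma(s_*)=\gamma_*$ and $\gamma_*s_*^{-p}=\theta_d$. Dividing the numerator and the denominator in \eqref{const} by $b(s)$ gives
\begin{equation}\label{rho}
\rho_\lambda(s)=\sup_{r>0}\frac{1+2q(s)/(p\lambda)}{\beta_r(s)+2q(s)r^{-p}/(p\lambda)}.
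\end{equation}
We use this formula to define $\rho_\lambda(0)$. A supremum of continuous functions is lower semicontinuous, so $\rho_\lambda(0)\le\Cd(\lambda)$.

Suppose first that $\hat t$ is an exact minimizer of $\sB+\lambda\sV$. We prove that
\begin{equation}\label{exact}
(\sB+\sV)(\hat t)\le\Cd(\lambda)\inf(\sB+\sV).
\end{equation}

\emph{Case 1: $\hat t\le s_*$.} Apply Lemma \ref{osc} at $\hat t$. The first order condition is $\hat t\,\sB'(\hat t)=p\lambda\sV(\hat t)$, so
\[
2q(\bar u)=\frac{p\lambda\sV(\hat t)}{\sB(\hat t)}=\frac{p\gamma_*\hat t^{-p}}{1-\gamma_*\hat t^{-p}}\ge\frac{p\gamma_*s_*^{-p}}{b(s_*)}=2q(s_*).
\]
Thus $\bar u\le s_*$. By Lemma \ref{osc} and \eqref{rho}, $(\sB+\sV)(\hat t)\le\rho_\lambda(\bar u)\,(\sB+\sV)(r\hat t)$ for every $r$, which gives \eqref{exact}.

\emph{Case 2: $\hat t>s_*$ and $\lambda\le1$.} Here $\inf(\sB+\sV)\ge1$. Since $\Phi(\gamma_*/\lambda)=1$,
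\[
(\sB+\sV)(\hat t)=1+(\lambda^{-1}-1)\gamma_*\hat t^{-p}\le1+(\lambda^{-1}-1)\theta_d=\rho_\lambda(s_*).
\]

\emph{Case 3: $\hat t>s_*$ and $\lambda>1$.} By \eqref{normal}, $\sB(s_*)\ge b(s_*)$ and $\sB(\hat t)=1-\gamma_*\hat t^{-p}\le b(\hat t)$. This time we apply Lemma \ref{osc} at $s_*$. For $r=\hat t/s_*>1$ it gives
\[
\beta_r(\bar u)\le\sB(\hat t)/\sB(s_*)\le\beta_r(s_*),
\]
so $\bar u\ge s_*$. For $r\le1$ it then gives $\sB(rs_*)\ge b(s_*)\beta_r(s_*)=b(rs_*)$. Hence $\sB+\sV\ge\Phi(\gamma_*/\lambda)$ on $(0,s_*]$. For $t\ge s_*$, \eqref{normal} yields
\[
(\sB+\sV)(t)\ge1-(1-\lambda^{-1})\gamma_*s_*^{-p}=b(s_*)+\lambda^{-1}\gamma_*s_*^{-p}\ge\Phi(\gamma_*/\lambda).
\]
Since $(\sB+\sV)(\hat t)\le1$, we obtain \eqref{exact}.

It remains to treat approximate minimizers. If the proposition failed, there would be $\sB_j\in\mathcal B$ satisfying \eqref{normal}, and points $t_j$, such that
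\[
(\sB_j+\lambda\sV)(t_j)\to1,\qquad(\sB_j+\sV)(t_j)>(\Cd(\lambda)+\varepsilon)\inf(\sB_j+\sV).
\]
The $t_j$ stay away from $0$ and the $\sB_j(t_j)$ are bounded. So the masses $\sB_j(1)$ of the representing measures are bounded. Along a subsequence, these measures converge weakly on $[0,\infty]$ and $t_j\to\hat t\in(0,\infty]$. Then $\sB_j\to\sB\in\mathcal B$ pointwise, and locally uniformly on $(0,\infty)$ by monotonicity.

We have $\sB+\lambda\sV\ge1$, with equality at $\hat t$. When $\hat t=\infty$, the equality follows from $\sB(t)\le\lim\sB_j(t_j)=1$. Consequently $(\sB_j+\sV)(t_j)\to1+(1-\lambda)\sV(\hat t)=(\sB+\sV)(\hat t)$. Finally,
\[
\liminf_j\ \inf(\sB_j+\sV)\ge\inf(\sB+\sV).
\]
Indeed, $\sV$ is large near $0$, and for $t\ge T$ we have $\sB_j(t)\ge\sB_j(T)\to\sB(T)\ge\inf(\sB+\sV)-\sV(T)$, where $T$ is arbitrary. This contradicts \eqref{exact}. \hfill$\square$

\bigskip
\textbf{Proof of Theorem \ref{upper}.}
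With $u_\ell$ and $v_0$ as in Lemma \ref{mult}, put
\[
\sB(t)=\sum_{\ell\ge1}b(tu_\ell)\|\Pi_\ell f\|^2,\qquad\sV(t)=\frac{v_0t^{-p}}n .
\]
Then $\sB\in\mathcal B$. Fix $\delta\in(0,1)$. By Lemma \ref{mult} we can choose $h_0$, the inverse of an integer and independent of $f$ and $n$, with two properties. First, $(1+h_0)^{2p}\le1+\delta$. Second, for $h\le h_0$, the numbers $B(h)$ and $V(h)$ are within a factor $1+\delta$ of $\sB(h^2)$ and $\sV(h^2)$. Take $n$ so large that $h_0\in\cH$. Below, $C$ depends only on $d,\lambda,\delta,\varepsilon$. Note that $V(h)\le C/n\le C\Delta$ for $h\ge h_0$.

Given $t\ge\hmin^2$, consider the largest $h\in\cH$ with $h\le\sqrt t\wedge h_0$. Given $t<\hmin^2$, consider $h=\hmin$. These choices show that
\begin{equation}\label{g1}
\min_{\cH}(B+\lambda V)\le(1+\delta)^2\inf(\sB+\lambda\sV)+C\Delta .
\end{equation}
Conversely, $B$ is nondecreasing by Lemma \ref{mult}. So for $\mu\in\{1,\lambda\}$ and $h\in\cH$,
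\begin{equation}\label{g2}
(\sB+\mu\sV)\big((h\wedge h_0)^2\big)\le(1+\delta)(B+\mu V)(h)+C\Delta .
\end{equation}
We work on the event where \eqref{c1} and \eqref{near} hold, and we set $\hat t=(\hat h\wedge h_0)^2$. By \eqref{g2}, \eqref{near} and \eqref{g1},
\[
(\sB+\lambda\sV)(\hat t)\le(1+\delta)^4\inf(\sB+\lambda\sV)+C\Delta .
\]
If $\delta$ is small, Proposition \ref{extremal} and \eqref{g2} give
\[
(\sB+\sV)(\hat t)\le(\Cd(\lambda)+\varepsilon/2)(1+\delta)\min_{\cH}(B+V)+C\Delta .
\]
Moreover $(B+V)(\hat h)\le(1+\delta)^2(\sB+\sV)(\hat t)+C\Delta$. This is clear if $\hat h\le h_0$. Otherwise it follows from \eqref{near}, which gives $B(\hat h)\le(1+\delta)B(h_0)+C\Delta$. We conclude by using \eqref{c1} on both sides and taking $\delta$ small enough. \hfill$\square$

\bigskip
\textbf{Proof of Theorem \ref{lower}.}
Let $\ell_j=2^{j!}$, and let $Y_j$ be a harmonic of degree $\ell_j$ given by Lemma \ref{flat}. Define
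\begin{equation}\label{example}
f=\frac1{\sigma_{d-1}}+\sum_{j\ge1}a_jY_j,\qquad a_j=\varepsilon_0\,\ell_j^{-2}\log\ell_j .
\end{equation}
The series converges uniformly. For small $\varepsilon_0>0$, $f$ is a continuous positive density, and $f\in W^s$ for all $s<2$. We have $\sum_{i<j}a_i^2\ell_i^4=o(a_j^2\ell_j^4)$ and $\sum_{i>j}a_i^2=o(a_j^2)$. By Lemma \ref{mult}, for any kernel satisfying Assumption 1 and uniformly in $h\le1$,
\begin{equation}\label{onefreq}
0\le a_j^{-2}B(h)-(1-\kappa_h(\ell_j))^2\le o(1)\,(1+h^4\ell_j^4)\qquad(j\to\infty).
\end{equation}
If $n$ is of order $\ell_j^{d-1}/a_j^2$, then $\hmin\ell_j\to0$ and $\log n=O(\log\ell_j)$. Hence, for every $L$,
\begin{equation}\label{negl}
B(\hmin)+(\log n)^L/n=o(a_j^2).
\end{equation}

Now let $K(r)=e^{-r}$. Fix $c>0$ with $\lambda c\ne\gamma_*$, and take any integers $n=n_j\sim v_0u_{\ell_j}^p/(ca_j^2)$. Write $s_h=h^2u_{\ell_j}$ and let $\mu\in\{1,\lambda\}$. The points $s_h$, $h\in\cH$, become dense in every compact subset of $(0,\infty)$. So \eqref{onefreq} and Lemma \ref{mult} give
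\begin{equation}\label{l1}
\min_{\cH}(B+\mu V)\le a_j^2\,(\Phi(\mu c)+o(1)).
\end{equation}
On the other hand, uniformly in $h\in\cH$,
\begin{equation}\label{l2}
(B+\mu V)(h)\ge(1-o(1))\,a_j^2\,\big(b(s_h)+\mu c\,s_h^{-p}\big).
\end{equation}
For $h\le\ell_j^{-1/2}$ this follows from Lemma \ref{mult}. For larger $h$ the last bracket tends to $1$, while $B(h)\ge B(\ell_j^{-1/2})\ge(1-o(1))a_j^2$.

Apply \eqref{near} with $x=\log n$ and arbitrary $\delta$. By \eqref{negl}, \eqref{l1} and \eqref{l2}, $b(s_{\hat h})+\lambda c\,s_{\hat h}^{-p}\to\Phi(\lambda c)$ in probability. By Lemma \ref{tone}, the function $b(s)+\lambda cs^{-p}$ has a unique minimizer $\hat s$ in $(0,\infty]$. Therefore $s_{\hat h}\to\hat s$ in probability. Using \eqref{c1}, we find
\[
\|\hat f_{\hat h}-f\|^2\ge a_j^2\big(b(\hat s)+c\hat s^{-p}-o_{\P}(1)\big),\qquad\min_{h\in\cH}\|\hat f_h-f\|^2\le a_j^2\big(\Phi(c)+o_{\P}(1)\big).
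\]
The ratio of the two limits is $\rho_\lambda(s)$ if $c=\gamma(s)/\lambda$ with $s<s_*$, and it is $1/\Phi(c)$ if $c>\gamma_*/\lambda$. Since $\Phi$ and $\rho_\lambda$ are continuous, we can choose $c$ so that this ratio exceeds $C_0$. Together with \eqref{negl}, this proves the first claim.

As $c_0(\hmin)\lesssim n$, inequality \eqref{old} with $x=\log n$ then fails with probability tending to one. So $C^*(K,\lambda)\ge\Cd(\lambda)$, and Theorem \ref{upper} gives equality. \hfill$\square$

\bigskip
\textbf{Proof of Proposition \ref{shape}.}
(a) For $s\le s_*$, the numerator of $\rho_\lambda(s)$ is $\Phi(\gamma(s))+(\lambda^{-1}-1)\gamma(s)s^{-p}$, and
\[
\frac{\gamma(s)s^{-p}}{\Phi(\gamma(s))}=\frac{2q(s)}{p+2q(s)}\le\frac2{p+2}=\frac4{d+3}.
\]
Since $\Phi$ is nondecreasing, this gives the upper bound for $\lambda\le1$. The lower bound is $\rho_\lambda(s_*)$. For $\lambda\ge1$, the inequality $b(rs)\le r^2b(s)$ with $r=\lambda^{1/(p+2)}$ shows that
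\begin{equation}\label{growth}
\Phi(\lambda c)\le\lambda^{2/(p+2)}\Phi(c).
\end{equation}
As $\Phi(\gamma_*)=1$, this gives the upper bound. The lower bound is $\rho_\lambda(0)$, computed from \eqref{rho}.

(b) Let $w$ be as in Lemma \ref{tone}. For $y=\gamma(s)$ with $s\le s_*$, we have $\Phi'(y)=s^{-p}$ and
\[
J(y):=-y^2\Phi''(y)=\frac{p\gamma(s)s^{-p}}{p+2-w(s)}\lesssim\Phi(y),
\]
with left derivatives at $\gamma_*$. Put $c=\gamma(s)/\lambda$. If $c\le\gamma_*$, Taylor's formula at $\lambda c$ gives
\begin{equation}\label{taylor}
\rho_\lambda(s)=1+\int_1^\lambda\frac{r-1}{r^2}\,\frac{J(rc)}{\Phi(c)}\,dr,
\end{equation}
which is $1+O((\lambda-1)^2)$ uniformly in $s$. If $c>\gamma_*$, then $\lambda<1$ and $s_*-s=O(1-\lambda)$. In that case
\[
\rho_\lambda(s)\le1+(\lambda^{-1}-1)\gamma(s)s^{-p}=1+\theta_d(1-\lambda)+O((\lambda-1)^2),
\]
with equality at $s=s_*$. Finally, $\Phi(\gamma_*/\lambda)$ equals $1$ if $\lambda\le1$, and $1-\theta_d(\lambda-1)+O((\lambda-1)^2)$ if $\lambda\ge1$. This proves (b).

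(c) Let $p=1$. From $sq'=q-q^2e^s$, $\sinh t\le te^{t^2/6}$ and $w(s)\ge s$, we obtain
\[
w-sw'=1-\Big(\frac{s/2}{\sinh(s/2)}\Big)^2\le\frac{s^2}{12}\le\frac{w^2}3 .
\]
Therefore, on $(0,s_*]$,
\[
s\frac{d}{ds}\log\frac{J(\gamma(s))}{\gamma(s)^{2/3}}=\frac{sw'}{3-w}-\frac w3\ge0 .
\]
So $J(y)y^{-2/3}$ is nondecreasing, whereas $\Phi(c)c^{-2/3}$ is nonincreasing by \eqref{growth}. By \eqref{taylor}, $\rho_\lambda$ is nondecreasing as long as $\gamma(s)\le\lambda\gamma_*$.

Beyond this point, $\rho_\lambda(s)=b(s)+sb'(s)/\lambda$, and $sb'(s)$ increases as long as $w(s)<2$. The point $s_*$ solves $2(s-1)e^s=2s-1$. This gives $q(s_*)=2s_*(s_*-1)$ and
\[
w(s_*)=2-(2s_*-1)(s_*-1)=2-2(s_*-1)^2e^{s_*}<2 .
\]
Hence $\rho_\lambda$ is nondecreasing on all of $(0,s_*]$. Its final value is $(1+(\lambda^{-1}-1)\theta_3)/\Phi(\gamma_*/\lambda)$, and (c) follows. \hfill$\square$

\bigskip
\textbf{Proof of Theorem \ref{general}.}
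We use \eqref{c1} and \eqref{near} with $\delta=1/2$. For $\lambda\le1$ they give the upper bound at once. For $\lambda\ge1$ and $h\in\cH$, let $h'$ be the largest element of $\cH$ not exceeding $\lambda^{1/(d+3)}h$. Either $h'=1$ or $h'\ge\lambda^{1/(d+3)}h/2$. By Lemma \ref{mult},
\[
(B+\lambda V)(h')\lesssim\lambda^{4/(d+3)}(B+V)(h)+\lambda/n,
\]
and the upper bound follows.

For the lower bounds we fix $\lambda$ and take $x=\log n$. The statements below hold with probability tending to one. If $\lambda\ge1$, let $f(y)=(1+y_1)/\sigma_{d-1}$, so that $B(h)\asymp h^4$. The remainders in \eqref{old} and \eqref{near} are $o(n^{-4/(d+3)})$, and $\min_h\|\hat f_h-f\|^2\lesssim n^{-4/(d+3)}$. By \eqref{near}, $\lambda V(\hat h)\lesssim(\lambda/n)^{4/(d+3)}$. Thus $\hat h\gtrsim(\lambda/n)^{1/(d+3)}$, and $\|\hat f_{\hat h}-f\|^2\gtrsim(\lambda/n)^{4/(d+3)}$.

If $\lambda\le1$, take the density \eqref{example} and $n\sim\lambda\ell_j^{d-1}/(\eta a_j^2)$, with $\eta\in(0,1)$. The remainders are $o(a_j^2)$ by \eqref{negl}, and $\lambda V(h)\asymp\eta a_j^2(h\ell_j)^{1-d}$. Choosing $h\ell_j\sim\eta^{1/(d+3)}$ in \eqref{onefreq} gives $\min_{\cH}(B+\lambda V)\lesssim\eta^{4/(d+3)}a_j^2$. On the other hand, $B(h)\gtrsim a_j^2$ when $h\ell_j\ge1$. For a small $\eta$ depending only on $K$ and $d$, we therefore have $\hat h\ell_j<1$, and $\|\hat f_{\hat h}-f\|^2\gtrsim a_j^2/\lambda$. The choice $h\ell_j\sim\lambda^{-1/(d-1)}$ shows that $\min_h\|\hat f_h-f\|^2\lesssim a_j^2$. \hfill$\square$

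\bigskip
\textbf{Proof of Corollary \ref{cv}.}
The proofs of Theorems \ref{upper} and \ref{lower} use the selector only through \eqref{near}, so we check this property. Let $P$ be the law of $X_1$. Up to terms which do not depend on $h$, the contribution of block $v$ to the criterion is
\[
\|\hat f_h^{(v)}-f\|^2-2(P_v-P)(f_h-f)-2(P_v-P)(\hat f^{(v)}_h-f_h).
\]
The proof of Proposition \ref{conc} applies to any subsample of size at least $n/k$, with constants depending on $k$. So the first term satisfies \eqref{c1} with $V$ replaced by $kV/(k-1)$. The second term is bounded by $\delta B(h)+C\|f\|_\infty x/n$, by Bernstein's inequality. The third term is $-2$ times the average of $\bar A_h(X_i,X_j)$ over $i$ in the block and $j$ outside it. Twice the corresponding sum equals the $U$-statistic of the whole sample, minus those of the block and of its complement. Hence this term obeys the bound in \eqref{c3}. Summing over $v$ gives \eqref{near} with $\lambda=k/(k-1)$. \hfill$\square$

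\bigskip
\textbf{Proof of Theorem \ref{small}.}
In this proof constants may depend on $f$. By Lemma \ref{mult}, $B(h)\asymp h^4$. So $B_0(h)\lesssim h^4$ on $\cH$, and $B_0(h)\gtrsim h^4$ when $h/\hmin$ is large. Put
\[
N_*=N_{\hmin}\wedge\big(\lambda^{-2}\vee(n/\lambda)^{\frac{d-1}{d+3}}\big),\qquad\mu_n=N_*^{-4/(d-1)},\qquad\nu_n=\sqrt{N_*}/n .
\]
For large $n$ we have $n^{(d-1)/(d+3)}\le N_*\lesssim n$, hence $\mu_n\le N_*/n$. The rate in the theorem has the order of $N_*/n$. By \eqref{c1}, it is thus enough to prove that $N_{\hat h}\asymp_{\P}N_*$.

The definition of $N_*$ gives
\begin{equation}\label{balance}
\lambda N_*/n\le\mu_n\vee\nu_n,\qquad\text{with equality if }N_*<N_{\hmin}.
\end{equation}
By \eqref{c2}, with probability tending to one and for all $h\in\cH$,
\begin{equation}\label{sandwich}
\tfrac12B_0(h)-r_n\le\Gamma(h)-\lambda V(h)-U(h)\le\tfrac32B_0(h)+r_n,
\end{equation}
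where $r_n=O((\log n)^2/n)=o(\nu_n/\log n)$. For $1\le N\le N_{\hmin}$, let $h[N]\in\cH$ be such that $2^{1-d}N\le N_{h[N]}\le N$.

\emph{Step 1: a maximal inequality.} By degeneracy, $\E\,U[H]^2\lesssim\|H\|^2/n^2$ for every kernel $H$ depending only on $x^Ty$. With $R_h$ as in the proof of Lemma \ref{mult},
\[
\partial_hA_h(x,y)=\frac2h\Big(\frac{1-x^Ty}{h^2}-\E R_h\Big)A_h(x,y).
\]
Thus $\|\partial_hA_h\|^2\le4h^{-2}\|A_h\|_\infty\mathrm{Var}(R_h)\lesssim h^{-2}N_h$. The same bound holds for $\partial_hH_h=2(A_h-A_{\hmin})\partial_hA_h$. From $|U(h)|\le|U(1)|+\int_h^1|U[\partial_tH_t]|\,dt$ we deduce
\begin{equation}\label{maximal}
\E\max_{h\in\cH,\,N_h\le N}|U(h)|\lesssim\sqrt N/n,\qquad N\ge1 .
\end{equation}
Together with \eqref{balance} and \eqref{sandwich}, this shows that $\Gamma(h[N_*])=O_{\P}(\mu_n\vee\nu_n)$.

\emph{Step 2: upper bound.} Let $L_n\to\infty$. We show that $\P(N_{\hat h}\ge L_nN_*)\to0$. We may assume $N_*<N_{\hmin}$, so that $\lambda\sqrt{N_*}\ge1$. Applying \eqref{maximal} on dyadic blocks,
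\[
\P\big(\exists h\in\cH:\ N_h\ge L_nN_*,\ |U(h)|>\lambda V(h)/2\big)\lesssim\sum_{i\ge0}\frac1{\lambda\sqrt{2^iL_nN_*}}\lesssim L_n^{-1/2}.
\]
Outside this event, \eqref{balance} and \eqref{sandwich} give $\Gamma(h)\gtrsim L_n(\mu_n\vee\nu_n)$ whenever $N_h\ge L_nN_*$. With probability tending to one, this exceeds $\Gamma(h[N_*])$.

\emph{Step 3: lower bound.} Let $\varepsilon_n\to0$. We show that $\P(N_{\hat h}\le\varepsilon_nN_*)\to0$. By passing to subsequences, we may assume that either $\nu_n=O(\mu_n)$ or $\mu_n=o(\nu_n)$.

In the first case, $B_0(h)\gtrsim\varepsilon_n^{-4/(d-1)}\mu_n$ and $|U(h)|=O_{\P}(\mu_n)$, uniformly over $N_h\le\varepsilon_nN_*$. By \eqref{sandwich}, $h[N_*]$ beats all these bandwidths with probability tending to one.

In the second case, we may increase $\varepsilon_n$ so that $\varepsilon_n\ge1/\log n$ and $\mu_n=o(\varepsilon_n^3\nu_n)$. Fix an integer $I$. For $1\le i\le I$, let $h_i=h[\varepsilon_n^{i/(I+1)}N_*]$ and $N_i=N_{h_i}$. Then $N_i\to\infty$, $N_i=o(n)$ and $N_{i+1}=o(N_i)$. The quantities $B_0(h_i)$, $\lambda V(h_i)$ and $r_n$ are all $o(\sqrt{N_i}/n)$. By \eqref{sandwich} and \eqref{maximal}, for each $i$,
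\begin{equation}\label{compete}
\Gamma(h_i)=U(h_i)+o_{\P}(\sqrt{N_i}/n),\qquad\min_{N_h\le\varepsilon_nN_*}\Gamma(h)\ge-o_{\P}(\sqrt{N_i}/n).
\end{equation}

We next check that $\E\bar H_{h_i}^2\asymp N_i$. The upper bound follows from \eqref{norms}. Since $0\le\kappa_h\le\kappa_{\hmin}$, the multipliers of $H_h$ are at least $\kappa_h(\ell)^2$ in absolute value. Also $\kappa_h(\ell)\ge1/2$ when $h\ell$ is small. Parseval's identity then gives $\|H_{h_i}\|^2\gtrsim N_i$. The integral of $|H_{h_i}(x,\cdot)|$ outside a fixed cap around $x$ tends to $0$, and $\|H_{h_i}\|_\infty\lesssim N_i$. Hence $H_{h_i}(x,y)^2/\|H_{h_i}\|^2$ is an approximate identity, and
\[
\E\bar H^2_{h_i}=\E H^2_{h_i}+O(1)\sim\|H_{h_i}\|^2\|f\|^2\gtrsim N_i .
\]
By \eqref{norms}, we also have $|\E\bar H_{h_i}\bar H_{h_j}|\lesssim N_i\wedge N_j=o(\sqrt{N_iN_j})$ for $i\ne j$.

We now use Theorem 1 of \cite{Hall84}. For symmetric degenerate kernels $G=G_n$, put $\tilde G(x,y)=\E[G(X_1,x)G(X_1,y)]$. If $(\E\tilde G^2+n^{-1}\E G^4)/(\E G^2)^2\to0$, then $\sum_{i\neq j}G(X_i,X_j)$, divided by its standard deviation, converges in law to $\mathcal N(0,1)$. Take $G=\sum_i\alpha_i\bar H_{h_i}/(\E\bar H_{h_i}^2)^{1/2}$, with $\sum_i\alpha_i^2=1$. Then $\E G^2\to1$, and by \eqref{norms},
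\[
\E\tilde G^2\le\|G\|^2_{\rm op}\,\E G^2=O(1/N_I),\qquad\E G^4\le\|G\|_\infty^2\,\E G^2=O(N_1)=o(n).
\]
By the Cram\'er--Wold device, the standardized variables $U(h_1),\dots,U(h_I)$ converge jointly to independent standard Gaussians. Their standard deviations have order $\sqrt{N_i}/n$. On the event $\{N_{\hat h}\le\varepsilon_nN_*\}$, \eqref{compete} forces all the standardized variables to be at least $-o_{\P}(1)$. Hence
\[
\limsup_n\P(N_{\hat h}\le\varepsilon_nN_*)\le2^{-I}.
\]
Since $I$ is arbitrary, the theorem is proved. \hfill$\square$

\section{Appendix}

We first describe the risk curve of a single frequency.

\begin{lemma}\label{tone}
Let $w(s)=1+s-q(s)$. Then $s\gamma'(s)/\gamma(s)=p+2-w(s)$. The maximizer $s_*$ of $s^p(1-b(s))$ is unique, $\gamma(s_*)=\gamma_*$, and $w(s_*)<p+2$. The set of minimizers of $b(t)+ct^{-p}$ over $t\in(0,\infty]$ is $\{s\}$ if $c=\gamma(s)$ with $s<s_*$. It is $\{s_*,\infty\}$ if $c=\gamma_*$, and $\{\infty\}$ if $c>\gamma_*$.
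\end{lemma}

\textbf{Proof of Lemma \ref{tone}.}
The first formula follows from $b'(s)=2e^{-s}(1-e^{-s})$. The function $w$ increases from $0$ to $\infty$. So $\gamma$ increases from $0$ up to the point $\bar s$ where $w(\bar s)=p+2$, and then decreases. The derivative of $b(t)+ct^{-p}$ is $pt^{-p-1}(\gamma(t)-c)$. Hence this function has at most one local minimum in $(0,\infty)$, namely the solution of $\gamma(t)=c$ in $(0,\bar s)$. Its value at $\infty$ is $1$. By the definition of $\gamma_*$, it takes values below $1$ if $c<\gamma_*$, and it exceeds $1$ on $(0,\infty)$ if $c>\gamma_*$. If $c=\gamma_*$, it is at least $1$, with equality on $(0,\infty)$ exactly at the maximizers of $t^p(1-b(t))$. All the claims follow. \hfill$\square$

\medskip
The next lemma gathers the facts on $A_h$ that we have used.

\begin{lemma}\label{mult}
Under Assumption 1, uniformly in $h\in(0,1]$ and $\ell\ge1$,
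\[
c_0(h)\asymp\|A_h\|^2\asymp h^{1-d},\qquad1-\kappa_h(\ell)\asymp1\wedge(h\ell)^2 .
\]
Moreover $h^{d-1}\|A_h\|^2$ has a limit $v_0>0$ as $h\to0$. If $K(r)=e^{-r}$, then $\kappa_h(\ell)$ is positive and decreasing in $h$, and with $u_\ell=\ell(\ell+d-2)/2$,
\[
\lim_{h\to0}\ \sup_{\ell\ge1}\Big|\frac{1-\kappa_h(\ell)}{1-e^{-h^2u_\ell}}-1\Big|=0 .
\]
\end{lemma}

\textbf{Proof of Lemma \ref{mult}.}
In polar coordinates,
\[
c_0(h)^{-1}=2^{p-1}\sigma_{d-2}\,h^{d-1}\int_0^{2/h^2}K(r)r^{p-1}(1-h^2r/2)^{p-1}dr .
\]
The integral is positive at $h=1$, and it increases to a finite limit as $h$ decreases to $0$. The same is true with $K^2$ in place of $K$. This proves the claims on $c_0(h)$ and $\|A_h\|$.

Let $R_h$ be a random variable whose density is proportional to the integrand above, and let $R_0$ correspond to $h=0$. The density of $R_h$ is bounded by a constant times that of $R_0$, and converges to it as $h\to0$. We have $\kappa_h(\ell)=\E\,Q_\ell(1-h^2R_h)$, where $Q_\ell$ is the Gegenbauer polynomial of index $(d-2)/2$, normalized by $Q_\ell(1)=1$. We use the following classical facts on $[-1,1]$, see \cite{Szego}:
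\begin{gather*}
|Q_\ell|\le1,\qquad|Q_\ell'|\le Q_\ell'(1)=u_\ell/p,\qquad|Q_\ell''|\lesssim\ell^4,\\
|Q_\ell(\cos\vartheta)|\lesssim(\ell\sin\vartheta)^{-(d-2)/2},\qquad Q_\ell(\cos\vartheta)=\E(\cos\vartheta+i\zeta\sin\vartheta)^\ell .
\end{gather*}
Here $\zeta$ is the first coordinate of a uniform point of $\mathbb S^{d-2}$, which we take independent of $R_0$. Every sequence $(h,\ell)$ has a subsequence of one of four types, and dominated convergence applies to each of them.
\begin{itemize}
\item If $h\ell\to0$, then $1-\kappa_h(\ell)\sim h^2u_\ell\,\E R_0/p$.
\item If $h\to0$ and $h\ell\to\tau\in(0,\infty)$, then $\kappa_h(\ell)\to\E\cos(\tau\zeta\sqrt{2R_0})<1$.
\item If $h\ell\to\infty$, then $\kappa_h(\ell)\to0$.
\item If $\ell$ is fixed and $h\to h'>0$, then $\kappa_h(\ell)\to\kappa_{h'}(\ell)<1$.
\end{itemize}
This gives the order of $1-\kappa_h(\ell)$. For the von Mises kernel, $\E R_0=p$ and $\zeta\sqrt{2R_0}$ is a standard Gaussian variable. The first three cases then give the uniform limit.

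For this kernel we also have $\kappa_h(\ell)=I_{\ell+d/2-1}(h^{-2})/I_{d/2-1}(h^{-2})$, where $I_\nu$ is the modified Bessel function. This is a product of ratios $I_{\nu+1}/I_\nu$. Each ratio is the mean cosine of a von Mises--Fisher law on $\mathbb S^{2\nu+1}$. It is positive, and it increases with the concentration $h^{-2}$ because its derivative is a variance. \hfill$\square$

\medskip
The last lemma is classical. Its proof is the randomization argument of Salem and Zygmund.

\begin{lemma}\label{flat}
For every $\ell\ge2$ there is a real spherical harmonic $Y$ of degree $\ell$ with $\|Y\|=1$ and $\|Y\|_\infty\lesssim\sqrt{\log\ell}$.
\end{lemma}

\textbf{Proof of Lemma \ref{flat}.}
Let $e_1,\dots,e_M$ be an orthonormal basis of the harmonics of degree $\ell$. Put $Z=M^{-1/2}\sum_ig_ie_i$, with independent standard Gaussian $g_i$. By the addition formula, each $Z(y)$ has variance $1/\sigma_{d-1}$. By Bernstein's inequality along great circles, $\|Z\|_\infty$ is at most twice the maximum of $|Z|$ over a $1/(2\ell)$-net. Such a net exists with $O(\ell^{d-1})$ points, so $\E\|Z\|_\infty\lesssim\sqrt{\log\ell}$. On the other hand, $\E\|Z\|\ge\E|g_1|$. Hence some realization satisfies $\|Z\|_\infty\lesssim\sqrt{\log\ell}\,\|Z\|$ with $Z\neq0$, and we take $Y=Z/\|Z\|$. \hfill$\square$

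\end{document}
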